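# Worst-case Lattice Hardness and the Cost of Computation in Linear Regression with Few Distinct Coefficients

Claude

*Autonomous unpublished manuscript*

**Abstract.** A linear model in dimension $d$ whose coefficients take only $K$ distinct values can be learned from far fewer than $d$ noisy samples by searching over the partitions of the variables. This paper shows that, under standard lattice assumptions, efficient learners obtain asymptotically none of this gain, even with independent standard Gaussian covariates and Gaussian noise. For $K=d^{\varepsilon}$, the optimal relative risk of efficient learners with $n\le d$ samples is $1-n/d+o(1)$, which is the risk of minimum norm least squares. The result covers improper learners and assumes only the worst-case quantum hardness of approximating lattice problems within polynomial factors. Under subexponential hardness of Learning with Errors it holds for polylogarithmic $K$, and we determine, up to logarithmic factors, how many samples an efficient algorithm can save in exact recovery. We also treat sparse regression with the same design, in the regime where the target is identifiable. With inverse polynomial noise, $2k$ samples determine a $k$-sparse target, but no efficient algorithm succeeds with $O(k)$ samples for all $k$. Under the subexponential assumption, the sample size of the LASSO is optimal at polylogarithmic sparsity up to a factor $\log\log d$.

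## 1. Introduction

When there are fewer samples than variables, a linear model can only be learned if something is known about its coefficients. A common form of such knowledge is that many coefficients coincide: groups of variables have the same effect, weights are shared, or weights are quantized. If the groups are known, one merges the variables in each group and solves a small regression problem. If they are unknown, they have to be selected from data.

Statistically, this selection is affordable. There are at most $K^d$ ways of dividing $d$ variables into $K$ groups, and each observation reveals several digits when the noise is small. Least squares over all the groupings therefore generalizes with a small fraction of $d$ samples. It takes exponential time, however, and in practice it is replaced by convex penalties, clustering of preliminary estimates, or local search.

It is natural to ask whether some efficient method retains the statistical gain. The same question arises for sparse targets, where best subset selection needs $O(k)$ samples at small noise and the known efficient methods need order $k\log(d/k)$. For independent Gaussian covariates, the evidence that such gaps are real has come from restricted classes of algorithms. That evidence must be read with care, since lattice basis reduction closes the gaps for integer targets when the noise is exponentially small.

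In this paper, we answer the question for all efficient algorithms, by reduction from Learning with Errors (LWE) and hence from worst-case lattice problems. For targets with few distinct coefficients the answer is sharp: the best efficient learner is asymptotically no better than one that ignores the structure.

## 2. Background

Let $x\sim N(0,I_d)$ and $y=\langle x,\beta\rangle+\sigma\xi_0$, in which $\beta\in\mathbb R^d$ is the target and $\xi_0\sim N(0,1)$ is independent of $x$. A sample of size $n$ is written as
$$
Y=X\beta+\sigma\xi,\qquad X\in\mathbb R^{n\times d},\quad \xi\in\mathbb R^n. \tag{2.1}
$$
The minimum norm least squares estimator is $X^\dagger Y$, with $X^\dagger$ the pseudoinverse. For $n\le d-2$, rotation invariance and Fact A.4 give
$$
\mathbb E\|X^\dagger Y-\beta\|^2=\Big(1-\frac nd\Big)\|\beta\|^2+\frac{\sigma^2n}{d-n-1}. \tag{2.2}
$$
The first term is the part of $\beta$ in the kernel of $X$. It can only be reduced by using prior information about $\beta$, and we study whether this can be done efficiently.

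### 2.1. Related work

Methods that look for equal coefficients include soft weight sharing [22], OSCAR [3] and homogeneity pursuit [18]. For Gaussian designs and discrete priors, regimes are known in which message passing [2] or convex penalties [5] fall short of the Bayes estimator. For sparse binary targets, Gamarnik and Zadik [9] conjectured a hard regime between the information-theoretic threshold [9, 26] and the LASSO threshold [28], on the basis of an overlap gap property. Low-degree evidence is given in [1]. These results concern particular classes of algorithms. In the opposite direction, [8, 10] recover discrete targets in polynomial time from a single observation when the noise is exponentially small, so our theorems need a lower bound on the noise.

Hardness of sparse regression for specially constructed designs was shown in [29]. The closest work to ours is that of Gupte, Vafa and Vaikuntanathan [13], who reduce lattice problems to sparse regression with ill-conditioned Gaussian designs. For essentially isotropic designs they obtain hardness in the unidentifiable regime, where many sparse vectors fit the data. The lattice hardness of the symmetric perceptron [27] also concerns a problem with many solutions. Dean and Goldsmith [7] proposed a reduction to decoding in Gaussian linear channels with alphabets of superpolynomial size, which do not restrict the number of distinct coefficients. To our knowledge, no reduction from a worst-case problem was known for model (2.1) with an identifiable target that is sparse or has few distinct coefficients.

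Our proofs use several ideas from lattice cryptography. Continuous LWE was introduced in [4], and its hardness with sparse secrets, by lifting uniform variables to Gaussian ones, is due to [12]. Lemma 7.2 is a version of that result, which we prove for completeness by the hashing argument of [11]. Passing from a matrix to its kernel is a real analogue of the duality between LWE and knapsacks [20], and adding a Gaussian with complementary covariance is a device used in [23]. The counting in the proof of Theorem 5.1 follows the lossiness argument of [21].

### 2.2. Main contributions

Our main tool is Theorem 4.1. It states that, with up to $(1-o(1))d$ samples, regression data with a rounded Gaussian target cannot be efficiently distinguished from data with a continuous target. The reduction places a hidden Gaussian vector in the kernel of the design and makes its unknown integer parts into the regression coefficients.

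From it we obtain the optimal risk of efficient learners, including the leading constant (Theorem 4.2), and nearly matching bounds on the number of samples that can be saved in exact recovery (Theorem 4.4). A second reduction gives lower bounds for sparse binary targets (Theorem 5.1). It establishes part of the hard regime conjectured in [9] and leaves a factor of order $\log(k\log d)$ open.

### 2.3. Paper structure

Section 3 defines the learning problem and the assumptions, and bounds the risk of exhaustive model selection. Sections 4 and 5 state the results for few distinct coefficients and for sparse targets. Section 6 discusses what remains open. The proofs are in Section 7, and Appendix A collects the standard facts they use.

## 3. Efficient learning in linear regression

All parameters are sequences indexed by $d$, limits are taken as $d\to\infty$, and logarithms are natural unless indicated. We write $\lfloor z\rceil$ for the nearest integer to $z$ and $\{z\}=z-\lfloor z\rceil$, both applied coordinatewise. We denote $\mathbb T=\mathbb R/\mathbb Z$.

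### 3.1. Classes of targets and relative risk

For an integer $K$, define
$$
\mathcal B_K=\{\beta\in\mathbb R^d:\ \beta\text{ has at most }K\text{ distinct entries},\ d\le\|\beta\|^2\le dK^2\},
$$
$$
\mathcal Z_K=\{\beta\in\mathbb Z^d:\ \|\beta\|_\infty<K/2\}.
$$
The vectors in $\mathcal Z_K$ also have at most $K$ distinct entries, and their possible values are known.

A *learner* receives $(X,Y)$ and an independent test point $x$, and returns a prediction $\hat f(x)$. It may be randomized and need not be linear in $x$. Its excess risk and its worst-case relative risk are
$$
R(\hat f,\beta)=\mathbb E\big(\hat f(x)-\langle x,\beta\rangle\big)^2,\qquad
\mathcal R_K(\hat f)=\sup_{\beta\in\mathcal B_K}\frac{R(\hat f,\beta)}{\|\beta\|^2}.
$$
Predicting zero has relative risk one. If $\hat f(x)=\langle x,\hat\beta\rangle$ for an estimator $\hat\beta$, then $R(\hat f,\beta)=\mathbb E\|\hat\beta-\beta\|^2$.

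### 3.2. Efficient algorithms and hardness assumptions

An algorithm is *efficient* if it is a sequence of randomized Boolean circuits of size polynomial in $d$, which read polynomially many digits of each real input. This includes polynomial-time algorithms. The *advantage* of a test between two distributions is the absolute difference of its acceptance probabilities.

Two sequences of distributions are *indistinguishable* if every efficient test has advantage $o(1)$. This relation is transitive, is preserved by efficient maps, and holds whenever the total variation distance tends to zero.

**Definition 3.1.** Let $\ell\ge1$ and $\Lambda\ge d$ be integers such that $\kappa:=\ell\log\Lambda\le d$, and put $q=\Lambda^6$ and $\alpha=\Lambda^{-5}$. Draw independently $A$ uniform in $\mathbb Z_q^{d\times\ell}$, $s$ uniform in $\mathbb Z_q^\ell$, $z\sim N(0,\alpha^2I_d)$, and $U$ uniform in $\mathbb T^d$. We say that $\mathrm{LWE}(\ell,\Lambda)$ holds if every efficient test has advantage $o(1/d)$ between
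$$
(A,\ As/q+z \bmod 1)\qquad\text{and}\qquad(A,U).
$$

We consider two standard hypotheses.

* **(P)** $\mathrm{LWE}(\lceil d^\varepsilon\rceil,d^C)$ holds for every $\varepsilon\in(0,1)$ and every integer $C\ge1$.
* **(S)** There is a constant $a\ge1$ such that $\mathrm{LWE}(\lceil(\log\Lambda)^a\rceil,\Lambda)$ holds for every sequence $\Lambda$ allowed by Definition 3.1.

Hypothesis (P) follows from a worst-case assumption. By Regev [25], and by Peikert, Regev and Stephens-Davidowitz [24] for the decision problem with any modulus, the following holds when $\alpha q>2\sqrt\ell$. A test with inverse polynomial advantage yields a quantum algorithm, with polynomial overhead, that approximates the shortest independent vectors problem within $\tilde O(\ell/\alpha)$ on every lattice of dimension $\ell$. Hence (P) holds unless polynomial-size quantum circuits achieve a polynomial approximation factor for this problem in infinitely many dimensions.

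Hypothesis (S) is subexponential LWE. It follows if, for some $a$, the problem with modulus $\exp(O(\ell^{1/a}))$ resists circuits of size $\exp(O(\ell^{1/a}))$.

From now on, whenever $\mathrm{LWE}(\ell,\Lambda)$ is assumed, the noise level is any sequence with
$$
1/\Lambda\le\sigma\le1. \tag{3.1}
$$
The lower bounds extend to larger $\sigma$, since a learner can add noise to its labels.

### 3.3. Learning without computational constraints

The following elementary bound is the benchmark for our lower bounds.

**Proposition 3.2.** *Let $\mathcal M_1,\dots,\mathcal M_N$ be subspaces of $\mathbb R^d$ of dimension at most $K$, with $1\le K<d$, and let $\beta$ belong to their union. Let $\hat\beta^{\rm LS}$ minimize $\|Y-Xb\|$ over the union. If $n\ge\max\{2K,8\}$, then*
$$
\mathbb E\|\hat\beta^{\rm LS}-\beta\|^2\le240\,\sigma^2N^{4/n}.
$$

We apply it to the partition and variable selection families of candidate models, as described by Marcondes and Peixoto [19], truncated at a given dimension. As in their deviation bounds, only the maximal models need to be counted. For targets with at most $K$ distinct coefficients there is one subspace for each partition into $K$ blocks, so $N\le K^d$. For $k$-sparse targets, $N\le d^k$. The respective risks are at most
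$$
240\,\sigma^2K^{4d/n}\qquad\text{and}\qquad240\,\sigma^2d^{4k/n}. \tag{3.2}
$$

## 4. Learning with few distinct coefficients

### 4.1. Rounded targets look continuous

Let $v\sim N(0,\tau^2I_d)$ and let $f$ be independent of $v$ and uniform in $[-1/2,1/2]^d$. Denote by $\Pi_\tau$ the law of $\lfloor v\rceil$ and by $\tilde\Pi_\tau$ the law of $v-f$. A sample *under a prior* is obtained by drawing $\beta$ from the prior, independently of $(X,\xi)$, and returning $(X,Y)$ as in (2.1).

**Theorem 4.1.** *Assume $\mathrm{LWE}(\ell,\Lambda)$. Let $\tau\le\sqrt d$ and $1\le h<d$ satisfy*
$$
\frac{\tau^2h}{\kappa\,d\log d}\longrightarrow\infty. \tag{4.1}
$$
*Then samples of size $d-h$ under $\Pi_\tau$ and under $\tilde\Pi_\tau$ are indistinguishable.*

The quantity $\tau^2h/d$ is the variance that linear estimation leaves in a typical coefficient. Condition (4.1) asks that it exceed the squared spacing of the integers by a factor larger than $\kappa\log d$.

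### 4.2. The optimal risk of efficient learners

Under $\tilde\Pi_\tau$, the sample carries no information about the component of $v$ in the kernel of $X$. Since predictions can be checked on a held-out observation, Theorem 4.1 transfers this limitation to integer targets.

**Theorem 4.2.** *Assume $\mathrm{LWE}(\ell,\Lambda)$. Let $K\le\sqrt d$ satisfy $K^2/(\kappa\log^2d)\to\infty$, and let $1\le n\le d$. Every efficient learner satisfies*
$$
\mathcal R_K(\hat f)\ge1-\frac nd-o(1),
$$
*even if the supremum defining $\mathcal R_K$ is restricted to $\mathcal B_K\cap\mathcal Z_K$. Minimum norm least squares, applied to the first $\min\{n,d-\lceil\sqrt d\rceil\}$ observations, has relative risk at most $1-n/d+o(1)$.*

In particular, an efficient learner needs $(1-o(1))d$ samples to have vanishing relative risk. Comparing with (3.2) gives three separations.

**Corollary 4.3.** *In each case below, least squares over the partitions has relative risk tending to zero, while every efficient learner has relative risk at least $1-n/d-o(1)$.*

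1. *Under (P): $\sigma=1$, $K=\lceil d^{r/8}\rceil$ and $n=\lceil rd\rceil$, for any fixed $r\in(0,1)$.*
2. *Under (S): $\sigma=1$, $K=\lceil(\log d)^{a+2}\rceil$ and $n=\lceil8d\log K/\log d\rceil=O(d\log\log d/\log d)$.*
3. *Under (S): $\sigma=\exp(-d^\varepsilon)$, $K=\lceil d^{1/4}\rceil$ and $n=\lceil d^{1-\varepsilon}\log d\rceil$, with $\varepsilon=1/(4a+4)$.*

In the last two cases, efficient learners are asymptotically no better than predicting zero.

The separation does not require a very large signal-to-noise ratio. With $n=\lceil rd\rceil$ and $K$ as in the second case, (3.2) shows that it persists for $\sigma^2=dK^{-5/r}$. The ratio $\|\beta\|^2/\sigma^2$ is then polylogarithmic in $d$ throughout $\mathcal B_K$.

### 4.3. Exact recovery

Theorem 4.2 shows that only $o(d)$ samples can be saved efficiently. For exact recovery in $\mathcal Z_K$ we can say how many.

**Theorem 4.4.** *Let $K\le\sqrt d$, $\sigma\le1$ and $n=d-h\ge1$.*

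*(a) Assume $\mathrm{LWE}(\ell,\Lambda)$. If $hK^2/(\kappa d\log^2d)\to\infty$, then every efficient estimator satisfies*
$$
\inf_{\beta\in\mathcal Z_K}\mathbb P(\hat\beta=\beta)\to0.
$$

*(b) If $h/\log d\to\infty$ and $hK^2\log d/d\to0$, then $\hat\beta=\lfloor X^\dagger Y\rceil$ satisfies*
$$
\inf_{\beta\in\mathcal Z_K}\mathbb P(\hat\beta=\beta)\to1.
$$

Suppose that (S) holds, that $\sigma$ is at least inverse polynomial, and that $(\log d)^{a+2}\le K\le\sqrt d/\log^2d$. Then efficient exact recovery takes $d-\tilde\Theta(d/K^2)$ samples, in which $\tilde\Theta$ hides powers of $\log d$. Up to these factors, no efficient method saves more samples than rounding the least squares solution.

## 5. Learning with sparse binary coefficients

The results above need the number of values to grow. We now consider targets with only two values. Let $\mathcal S_k$ be the set of vectors in $\{0,1\}^d$ with exactly $k$ ones, and put
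$$
n_0=\frac{2\log\binom dk}{\log(k\log d)}.
$$

**Theorem 5.1.** *Assume $\mathrm{LWE}(\ell,\Lambda)$. Let $1\le k\le d/2$ satisfy $\kappa=o\big(\log\binom dk\big)$, let $\beta$ be uniform in $\mathcal S_k$, and let $\hat\beta$ be an efficient estimator with values in $\mathcal S_k$. Fix $0<\varepsilon<\theta\le1$.*

*(a) If $n\le(1-\varepsilon)n_0$, then $\mathbb P(\hat\beta=\beta)\to0$.*

*(b) If $k=o(d)$ and $n\le(\theta-\varepsilon)n_0$, then $\mathbb P(\langle\hat\beta,\beta\rangle\ge\theta k)\to0$.*

The threshold $n_0$ does not depend on $\sigma$. Reducing the noise within the range (3.1) lowers the statistical sample complexity, but it does not move this computational barrier.

**Corollary 5.2.** *Let $\sigma=d^{-2}$, $4\le k\le d/2$, and let $\beta$ be uniform in $\mathcal S_k$. Best subset selection followed by rounding recovers $\beta$ from $2k$ samples with probability tending to one. On the other hand:*

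1. *Under (P), for every integer $C\ge1$ and $k=\lceil d^{1/(C+2)}\rceil$, every efficient estimator with values in $\mathcal S_k$ that uses $Ck$ samples finds half of the support with probability tending to zero.*
2. *Under (S), the same holds for $k=\lceil(\log d)^{a+1}\rceil$ and $n\le k\log d/\big((a+3)\log\log d\big)$.*

The LASSO recovers these targets from $O(k\log d)$ samples [28]. The second statement shows that this is optimal among efficient algorithms up to a factor $O(\log\log d)$.

## 6. Final Remarks

Knowing that a linear model has few distinct coefficients can reduce its sample complexity by an unbounded factor. We showed that, under lattice assumptions, an efficient learner cannot use this knowledge once $K$ is moderately large. The covariates are independent, the noise is Gaussian, the possible values are known, and the hard targets are drawn from an explicit product distribution. Guarantees for efficient grouping methods with substantially fewer than $d$ samples must therefore rest on additional structure, such as sparsity or a known ordering of the variables.

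Two questions remain open. For two values and dense targets, Theorem 5.1 gives a lower bound of order $d/\log d$, whereas the known efficient methods use order $d$ samples at inverse polynomial noise. For sparse targets, our bound is smaller than $k\log(d/k)$ by a factor of order $\log(k\log d)$, which is significant when $k$ is a power of $d$. Both losses come from counting all the possible integer parts of the labels.

## 7. Proof of results

The reductions are written with exact real arithmetic. Appendix A.2 explains their implementation with finite precision. Inequalities are asserted for all sufficiently large $d$.

### 7.1. Results of Section 3

**Proof of Proposition 3.2.** For each $i$, choose a subspace $F_i$ of dimension $K+1$ that contains $\mathcal M_i$ and $\beta$. Let $s_0$ be the minimum of $\|Xb\|$ over the unit vectors $b\in\bigcup_iF_i$. Since $\|Y-X\hat\beta^{\rm LS}\|\le\|Y-X\beta\|=\sigma\|\xi\|$, we have
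$$
\|\hat\beta^{\rm LS}-\beta\|\le2\sigma\|\xi\|/s_0.
$$
In an orthonormal basis of $F_i$, the restriction of $X$ is an $n\times(K+1)$ standard Gaussian matrix. Put $T=\sqrt n/(2eN^{2/n}s_0)$. By Fact A.3, a union bound, and $n-K\ge n/2\ge4$,
$$
\mathbb P(T\ge u)\le N\big(N^{-2/n}/u\big)^{n-K}\le u^{-4},\qquad u\ge1.
$$
Hence $\mathbb ET^2\le1+\int_1^\infty2u^{-3}\,du=2$. As $\xi$ is independent of $s_0$,
$$
\mathbb E\|\hat\beta^{\rm LS}-\beta\|^2\le4\sigma^2\,\mathbb E(n/s_0^2)\le32e^2\sigma^2N^{4/n}\le240\,\sigma^2N^{4/n}.\qquad\square
$$

### 7.2. Gaussian matrices with hidden structure

Put $\gamma=\sqrt{\log d}$. The *lift* of $u\in\mathbb T$ is a random point of the coset $u+\mathbb Z$, in which $z$ is chosen with probability proportional to $\exp(-z^2/2\gamma^2)$. A matrix is lifted independently in each entry.

An $m\times p$ *LWE matrix* is
$$
B=AS/q+E\bmod1, \tag{7.1}
$$
in which $A\in\mathbb Z_q^{m\times\ell}$ and $S\in\mathbb Z_q^{\ell\times p}$ are uniform, $E$ has independent $N(0,\alpha^2)$ entries, and the three matrices are independent.

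**Lemma 7.1.** *Assume $\mathrm{LWE}(\ell,\Lambda)$ and let $m,p\le d$.*

*(a) An LWE matrix is indistinguishable from a uniform element of $\mathbb T^{m\times p}$.*

*(b) The lift of a uniform element of $\mathbb T^{m\times p}$ is within total variation distance $o(1)$ of a matrix with independent $N(0,\gamma^2)$ entries.*

**Proof.** For (a), let $H_j$ have its first $j$ columns as in (7.1) and the others independent and uniform. A test with advantage $\delta$ between $H_0$ and $H_p$ has advantage at least $\delta/d$ between $H_{j-1}$ and $H_j$ for some $j$. Given a pair $(A,b)$ from Definition 3.1, keep its first $m$ rows and use $b$ as column $j$. Generate the earlier columns from $A$ with fresh secrets and noise, and the later ones uniformly. The result has the law of $H_j$ or of $H_{j-1}$, according to the law of $(A,b)$. Hence $\delta/d=o(1/d)$.

For (b), by Poisson summation the density of $N(0,\gamma^2)$ modulo one is
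$$
1+2\sum_{j\ge1}e^{-2\pi^2\gamma^2j^2}\cos(2\pi ju),
$$
which differs from one by at most $d^{-10}$. The lift of a variable with this density is exactly $N(0,\gamma^2)$. Summing over at most $d^2$ entries gives the claim. $\square$

Now put
$$
\eta=\Lambda^{-3},\qquad t=\lceil\log_2(dq^\ell)\rceil.
$$
Since $\log(dq^\ell)\le7\kappa$, we have $t\le12\kappa$. The next lemma is the form of continuous LWE with sparse secrets [12] that we need.

**Lemma 7.2.** *Assume $\mathrm{LWE}(\ell,\Lambda)$ and let $2t\le h<d$. Draw independently a matrix $G\in\mathbb R^{d\times h}$ with independent $N(0,\gamma^2)$ entries, a uniform vector $c\in\{0,1\}^h$ with $t$ ones, $\zeta\sim N(0,\eta^2I_d)$, and $U$ uniform in $\mathbb T^d$. Then $(G,\ Gc+\zeta\bmod1)$ and $(G,U)$ are indistinguishable.*

**Proof.** We change the first distribution in four steps.

First, replace $G$ by the lift of a $d\times h$ LWE matrix $B$. The change is indistinguishable by Lemma 7.1, because the pair is efficiently generated from $G$. As $c$ is an integer vector, the second component becomes
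$$
ASc/q+Ec+\zeta\bmod1.
$$

Second, delete the term $Ec$. Conditioning on everything except $\zeta$ and applying Fact A.1, the total variation cost is at most $\mathbb E\|Ec\|/\eta\le\alpha\sqrt{dt}/\eta\le1/d$.

Third, the pair now depends on $c$ only through $Sc\bmod q$. Replace this vector by an independent uniform $s\in\mathbb Z_q^\ell$. Since $\binom ht\ge2^t\ge dq^\ell$, Fact A.2 bounds the cost by $d^{-1/2}$.

Finally, the matrix $[\,B\mid As/q+\zeta\bmod1\,]$ is a $d\times(h+1)$ LWE matrix with additional independent $N(0,\eta^2-\alpha^2)$ noise in its last column. By Lemma 7.1(a), it is indistinguishable from a uniform matrix. Lifting its first $h$ columns and applying Lemma 7.1(b), we arrive at $(G,U)$. $\square$

### 7.3. Results of Section 4

**Proof of Theorem 4.1.** Put $m=d-h$ and $\rho^2=\gamma^2td/h$. By (4.1), $\rho/\tau\to0$. Since $\tau^2\le d$, condition (4.1) also gives $h/\kappa\to\infty$, so $h\ge2t$. We construct an efficient map that sends the two distributions of Lemma 7.2 to the two sample distributions, up to total variation distance $o(1)$.

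*The map.* Given $(G,b)$, let $V$ be the column space of $G$, which has dimension $h$ almost surely, and let $P$ be the orthogonal projection onto $V$. Using fresh independent randomness, draw

* a vector $g\sim N(0,\tau^2I_d-\rho^2P)$;
* an $m\times d$ matrix $Q$ whose rows are a uniformly random orthonormal basis of $V^\perp$;
* an $m\times d$ standard Gaussian matrix $W$ and a vector $\xi\sim N(0,I_m)$.

Put $f=\{b+g\}$ and return
$$
X=(WW^\top)^{1/2}Q,\qquad Y=X(g-f)+\sigma\xi. \tag{7.2}
$$
Under both distributions of Lemma 7.2, $G$ is Gaussian, so $V$ is a uniformly random subspace. Hence $Q$ is uniform among the matrices with orthonormal rows, and $X$ is standard Gaussian by Fact A.4. Moreover, $X$ vanishes on $V$.

*The case of uniform $b$.* Here $f$ is uniform in the cube and independent of $(G,g,X,\xi)$. For the analysis, draw $u'\sim N(0,\rho^2P)$ with fresh randomness and put $v'=u'+g$. Given $V$, the vector $v'$ has law $N(0,\tau^2I_d)$ and is independent of $X$. Hence $X,v',f,\xi$ are independent. Since $Xu'=0$,
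$$
Y=X(v'-f)+\sigma\xi,
$$
which is exactly a sample under $\tilde\Pi_\tau$.

*The case $b=Gc+\zeta\bmod1$.* Put $u=Gc\in V$ and $v=u+g$. Then $f=\{v+\zeta\}$ and $Xg=Xv$, so
$$
Y=X\big(\lfloor v+\zeta\rceil-\zeta\big)+\sigma\xi. \tag{7.3}
$$

We claim that $v$ is nearly a spherical Gaussian vector independent of $V$. Write $u=L\vartheta$ with $L=\|u\|$, so that $L$ has the law of $\gamma\sqrt t\,\chi_d$. Multiplying $G$ on the left by an orthogonal matrix preserves its law, fixes $L$, and rotates the pair $(V,\vartheta)$. The orthogonal group acts transitively on the pairs formed by an $h$-dimensional subspace and a unit vector in it. Therefore $L$ is independent of $(V,\vartheta)$, and $\vartheta$ is uniform on the unit sphere of $V$ given $V$.

Let $L'$ be independent of everything else, with the law of $\rho\chi_h$, and put $u'=L'\vartheta$. Given $V$, we have $u'\sim N(0,\rho^2P)$. Thus $v'=u'+g$ has law $N(0,\tau^2I_d)$ and is independent of $V$.

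For every $j$,
$$
\mathbb E|\chi_j-\sqrt j|\le\mathbb E|\chi_j^2-j|/\sqrt j\le\sqrt2.
$$
Since $\gamma\sqrt{td}=\rho\sqrt h$ and $\gamma\sqrt t\le\rho$, it follows that
$$
\mathbb E\|u-u'\|=\mathbb E|L-L'|\le\sqrt2\,(\gamma\sqrt t+\rho)\le3\rho.
$$
Given $(V,u,u')$, the vector $g$ is Gaussian with covariance at least $(\tau^2/4)I_d$. By Fact A.1,
$$
\mathrm{TV}\big((V,v),(V,v')\big)\le3\rho/\tau=o(1),
$$
which proves the claim.

By (7.3), the output is generated from $(V,v)$ and independent randomness. We may therefore replace $v$ by $v'$ at a cost $o(1)$, after which $X,v',\zeta,\xi$ are independent.

Next, delete the term $X\zeta$ outside the rounding in (7.3). Conditioning on $(X,v',\zeta)$ and applying Fact A.1, the cost is at most $\mathbb E\|X\zeta\|/\sigma\le\eta d\Lambda\le1/d$. We are left with
$$
Y=X\lfloor v'+\zeta\rceil+\sigma\xi.
$$
Finally, again by Fact A.1, the laws of $v'+\zeta$ and $v'$ are within distance $\eta\sqrt d/\tau=o(1)$, since (4.1) implies $\tau\to\infty$. The output is thus within distance $o(1)$ of a sample under $\Pi_\tau$, and the theorem follows from Lemma 7.2. $\square$

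The next lemma describes a held-out label under the continuous prior.

**Lemma 7.3.** *Consider a sample of size $n+1$ under $\tilde\Pi_\tau$, with $n<d$, and denote its last observation by $(x,y)$. Let $\hat y$ be any prediction computed from $x$ and the first $n$ observations. There is a $\sigma$-algebra given which $y-\hat y$ is Gaussian with variance $\tau^2D$, in which $D$ has law $\chi^2_{d-n}$.*

**Proof.** Write $\beta=v-f$, and let $X$ consist of the first $n$ rows. Condition on $X$, $x$, $Xv$, $f$, all the noise variables, and the randomness of the predictor. These determine $\hat y$. If $P_0$ is the projection onto the kernel of $X$, then $P_0v$ has conditional law $N(0,\tau^2P_0)$, and $y-\langle x,P_0v\rangle$ is determined. The claim follows with $D=\|P_0x\|^2$. $\square$

In the next two theorems we take
$$
\tau=\frac{K}{5\sqrt{\log d}}.
$$
The assumptions of the lower bounds imply $\tau\to\infty$. With probability at least $1-2/d$, all the coordinates of $v\sim N(0,\tau^2I_d)$ are at most $2K/5$ in absolute value. Also $\|\lfloor v\rceil-v\|\le\sqrt d/2$. Hence there is $\delta_d\to0$ such that the set
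$$
\mathcal G=\Big\{\beta\in\mathcal Z_K:\ \Big|\frac{\|\beta\|^2}{\tau^2d}-1\Big|\le\delta_d\Big\}
$$
satisfies
$$
\Pi_\tau(\mathcal G)\to1\qquad\text{and}\qquad\mathcal G\subset\mathcal B_K. \tag{7.4}
$$

**Proof of Theorem 4.2.** The upper bound follows from (2.2), since $\|\beta\|^2\ge d$ and $\sigma\le1$.

For the lower bound, put $\omega=\tau^2/(\kappa\log d)$, which tends to infinity, and $h=\lceil d/\sqrt\omega\rceil$. Then $h=o(d)$ and (4.1) holds. For those $d$ with $n\ge d-h$ there is nothing to prove. For the others, Theorem 4.1 applies to samples of size $n+1$.

Fix $M>0$. Train the learner on the first $n$ observations and evaluate, on the last one,
$$
\mathcal L=\min\Big\{\frac{(y-\hat f(x))^2}{\tau^2d},\,M\Big\}.
$$

Among Gaussian variables with a given variance, the centered one gives the largest probability to every interval symmetric about zero. So, under $\tilde\Pi_\tau$, Lemma 7.3 gives $\mathbb E\mathcal L\ge\mathbb E\min\{Z,M\}$, in which $Z$ is the product of independent variables with laws $\chi_1^2$ and $\chi_{d-n}^2/d$. Since $\mathbb EZ=1-n/d$, $\mathbb EZ^2\le9$ and $\min\{Z,M\}\ge Z-Z^2/M$,
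$$
\mathbb E_{\tilde\Pi_\tau}\mathcal L\ge1-\frac nd-\frac9M.
$$
The test that accepts with probability $\mathcal L/M$ is efficient. By Theorem 4.1, the same inequality holds under $\Pi_\tau$ up to $o(1)$.

On the other hand, let $\bar R$ be the supremum of $R(\hat f,\beta)/\|\beta\|^2$ over $\mathcal G$. For $\beta\in\mathcal G$,
$$
\mathbb E[\mathcal L\mid\beta]\le\frac{R(\hat f,\beta)+\sigma^2}{\tau^2d}\le(1+\delta_d)\bar R+\frac1{\tau^2d}.
$$
By (7.4), the targets outside $\mathcal G$ contribute $o(1)$ to $\mathbb E_{\Pi_\tau}\mathcal L$. Therefore
$$
(1+\delta_d)\bar R\ge1-\frac nd-\frac9M-o(1).
$$
Since $M$ is arbitrary, the result follows. $\square$

**Proof of Corollary 4.3.** For the lower bounds, apply Theorem 4.2 with the following parameters.

1. Take $\ell=\lceil d^{r/8}\rceil$ and $\Lambda=d$.
2. Take $\Lambda=d$ in (S), so that $\kappa=O((\log d)^{a+1})$.
3. Take $\Lambda=\lceil\exp(d^\varepsilon)\rceil$ in (S), so that $\kappa=O(d^{1/4})$.

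In each case (3.1) holds and $K^2/(\kappa\log^2d)\to\infty$.

By (3.2), least squares has relative risk at most $240\sigma^2K^{4d/n}/d$. In the first two cases $K^{4d/n}\le d^{1/2+o(1)}$. In the third, $K^{4d/n}\le\exp((1+o(1))d^\varepsilon)$ and $\sigma^2=\exp(-2d^\varepsilon)$. $\square$

**Proof of Theorem 4.4.** (a) The assumptions imply $h\to\infty$ and (4.1) with $h-1$ in place of $h$. Thus Theorem 4.1 applies to samples of size $n+1$. Compute $\hat\beta$ from the first $n$ observations, and accept if the last one satisfies
$$
|y-\langle x,\hat\beta\rangle|\le\sqrt\tau.
$$
Under $\tilde\Pi_\tau$, Lemma 7.3 bounds the acceptance probability by $\tau^{-1/2}\,\mathbb E\chi_h^{-1}=o(1)$. Under $\Pi_\tau$, it is at least $\mathbb P(\hat\beta=\beta)-o(1)$, since $\sigma\le1$ and $\tau\to\infty$. Hence the probability of recovery under $\Pi_\tau$ tends to zero, and (7.4) gives the claim.

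(b) Let $P_0$ be the projection onto the kernel of $X$, so that
$$
X^\dagger Y-\beta=-P_0\beta+\sigma X^\dagger\xi.
$$
If $\vartheta$ is uniform on the unit sphere of a subspace of dimension at least $d-1$, then $\mathbb E\|\vartheta\|_\infty\le C\sqrt{\log d/d}$ for a universal constant $C$. Indeed, multiplying $\vartheta$ by an independent $\chi$ variable gives a Gaussian vector whose coordinates have variance at most one.

For $\beta\ne0$, write $P_0\beta=\lambda\beta+w$ with $w\perp\beta$. Then $\lambda=\|P_0\beta\|^2/\|\beta\|^2$ has mean $h/d$, and $\mathbb E\|w\|^2\le h\|\beta\|^2/d\le hK^2$. The law of $w$ is invariant under the rotations of $\beta^\perp$. The law of $X^\dagger\xi$ is invariant under all rotations, and its mean squared norm is $n/(h-1)$ by Fact A.4. Therefore
$$
\mathbb E\|X^\dagger Y-\beta\|_\infty\le\frac{Kh}d+CK\sqrt{\frac{h\log d}d}+C\sqrt{\frac{\log d}{h-1}}.
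$$
This also holds for $\beta=0$. The right-hand side tends to zero, so by Markov's inequality rounding recovers $\beta$ with probability tending to one, uniformly in $\beta$. $\square$

### 7.4. Results of Section 5

**Proof of Theorem 5.1.** Since $\binom dk\ge\max\{d,2^k\}$, we have $n_0\to\infty$, and $n_0\le d$ because $\binom dk\le2^d$. An estimator can ignore observations, so we may take $n$ to be the largest integer allowed. In particular $n\to\infty$.

Call *success* the event in (a) or in (b). Let $p_0$ be the largest probability of success of a fixed vector of $\mathcal S_k$.

Consider the following efficient test of a matrix $G\in\mathbb R^{n\times d}$. Draw $\beta$ and $\xi$, put $X=G/\gamma$ and $Y=X\beta+\sigma\xi$, and run the estimator. Accept if it succeeds and
$$
\|G\beta\|\le2\gamma\sqrt{kn}.
$$
If $G$ has independent $N(0,\gamma^2)$ entries, the norm condition fails with probability $o(1)$. The acceptance probability is then the success probability of the estimator, up to $o(1)$. By Lemma 7.1, it suffices to bound the acceptance probability when $G$ is the lift of an LWE matrix (7.1).

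In that case put $\bar G=G-E$, so that $\bar G\equiv AS/q\pmod1$. We have $\mathbb E\|E\beta\|\le\alpha\sqrt{kn}\le\alpha d$. By Fact A.1, we may replace $Y$ by
$$
\bar Y=\bar G\beta/\gamma+\sigma\xi
$$
at a total variation cost of at most $\alpha d\Lambda=o(1)$. Also $\|E\beta\|\le1$ with probability $1-o(1)$. On that event, acceptance implies that $\bar G\beta$ belongs to
$$
\mathcal T=\bigcup_{s\in\mathbb Z_q^\ell}\big\{z\in As/q+\mathbb Z^n:\ \|z\|\le3\gamma\sqrt{kn}\big\}.
$$

For fixed $s$, the unit cubes centered at these points have disjoint interiors and lie in a ball of radius $(3\gamma\sqrt k+1/2)\sqrt n$. A ball of radius $r\sqrt n$ in $\mathbb R^n$ has volume at most $(\sqrt{2\pi e}\,r)^n$. Hence $|\mathcal T|\le J:=q^\ell(15\gamma\sqrt k)^n$, and
$$
\log J=6\kappa+\frac n2\log(225\,k\log d)=\Big(\frac n{n_0}+o(1)\Big)\log\binom dk. \tag{7.5}
$$

Now condition on $A,S,E,G,\xi$ and the randomness of the estimator, which are jointly independent of $\beta$. The outputs of the estimator on the inputs $(X,\ z/\gamma+\sigma\xi)$, for $z\in\mathcal T$, form a fixed list of at most $J$ vectors. The probability that one of them succeeds is at most $Jp_0$. Thus the acceptance probability is at most $Jp_0+o(1)$.

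In case (a), $p_0=\binom dk^{-1}$. In case (b), a fixed set of $j$ indices lies in the support of $\beta$ with probability at most $(k/d)^j$. Since $k=o(d)$,
$$
p_0\le2^k(k/d)^{\theta k}=\binom dk^{-\theta+o(1)}.
$$
In both cases (7.5) gives $Jp_0\le\binom dk^{-\varepsilon+o(1)}\to0$. $\square$

**Proof of Corollary 5.2.** With $n=2k$, (3.2) bounds the mean squared error of best subset selection by $240d^{-2}$, so rounding succeeds with probability tending to one.

For the lower bounds, apply Theorem 5.1(b) with $\theta=1/2$ and $\Lambda=d^2$. In the first case take $\ell=\lceil d^{1/(2C+4)}\rceil$, and note that $n_0/2=(C+1+o(1))k$. In the second case $\kappa=O(k)$, and
$$
\frac{n_0}2=(1+o(1))\frac{k\log d}{(a+2)\log\log d}.
$$
In both cases $\kappa=o\big(\log\binom dk\big)$ and $\limsup n/n_0<1/2$. $\square$

## Appendix A. Standard facts

### A.1. Gaussian matrices and hashing

**Fact A.1.** If $\Sigma\succeq\lambda^2I$, then
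$$
\mathrm{TV}\big(N(\mu,\Sigma),N(\mu',\Sigma)\big)\le\frac{\|\mu-\mu'\|}{2\lambda}.
$$
This follows from Pinsker's inequality.

**Fact A.2** (leftover hash lemma [15, 17]). Let $c$ be uniform in a set $\mathcal C\subset\{0,1\}^h$, and let $S\in\mathbb Z_q^{\ell\times h}$ and $s\in\mathbb Z_q^\ell$ be uniform, all independent. Then
$$
\mathrm{TV}\big((S,Sc\bmod q),(S,s)\big)\le\tfrac12\sqrt{q^\ell/|\mathcal C|}.
$$
The lemma applies for every modulus $q$. Indeed, if $c\ne c'$, then $c-c'$ has an entry equal to $\pm1$, so $S(c-c')$ is uniform.

**Fact A.3** ([6]; [14, Proposition A.3]). The smallest singular value of an $n\times r$ standard Gaussian matrix, with $n\ge r\ge2$, satisfies
$$
\mathbb P(s_{\min}\le z)\le\Big(\frac{e\sqrt n\,z}{n-r+1}\Big)^{n-r+1},\qquad z>0.
$$

**Fact A.4** (see [16]). Let $W$ be an $n\times d$ standard Gaussian matrix with $n\le d$. Then $(WW^\top)^{-1/2}W$ is uniform among the matrices with orthonormal rows and is independent of $WW^\top$. If $n\le d-2$, then $\mathbb E\operatorname{tr}(WW^\top)^{-1}=n/(d-n-1)$.

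### A.2. Finite precision

The reductions sample from uniform, Gaussian and one-dimensional discrete Gaussian laws. Otherwise they use arithmetic, rounding, comparisons, and inverses and square roots of Gram matrices of Gaussian matrices.

Outside an event of probability $2^{-\Omega(d)}$, all the intermediate quantities, including these inverses, are bounded by $2^{\mathrm{poly}(d)}$. Any accuracy $2^{-\mathrm{poly}(d)}$ is therefore reached with polynomially many digits. Since $\log\Lambda\le d$, every continuous quantity that is rounded, compared with a threshold, or passed to a given circuit has a density bounded by $2^{\mathrm{poly}(d)}$. A sufficiently small numerical error thus changes the outcome with probability $2^{-\Omega(d)}$.

For the map (7.2), this accuracy is needed only when $G$ is Gaussian. Its finite-precision version followed by a test is itself an efficient test, to which Lemma 7.2 applies.
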